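\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}{Assumption}

\newcommand{\HPD}{\operatorname{HPD}_{\alpha}}
\newcommand{\Ua}{\operatorname{U}_{\alpha}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the $1-3\alpha/2$ coverage theorem for spike-and-slab credible sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a location model with a spike-and-slab prior whose slab vanishes near zero, Duisters and Schmidt-Hieber showed that the $(1-\alpha)$-highest posterior density (HPD) set has coverage close to $1-\alpha$ for large signals and dips to about $1-3\alpha/2$ for intermediate ones. We give a short proof that needs no formula for the endpoints of the set. It uses elementary bounds on a posterior tail probability and one convexity argument. Several hypotheses and one error term of the original theorem turn out to be unnecessary.
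\end{abstract}

\section{Introduction}
\label{sec.intro}

Under a flat prior on a location parameter, the usual credible intervals are exact confidence intervals. This agreement is lost once the prior encodes a constraint \cite{Fraser}, and one would like to know how far the coverage can fall. We consider a single observation
\[
	X=\theta+\eps,
\]
where $\eps$ has known density $g$ and distribution function $G$, together with the improper prior
\begin{equation}
	\pi(\theta)\propto(1-w)\delta_0(\theta)+w\mathbf{1}(|\theta|>\lambda),
	\qquad 0<w\leq 1,\quad \lambda\geq 0.
	\label{eq.prior}
\end{equation}
This is the $\theta$-min prior of Duisters and Schmidt-Hieber \cite{DSH}. Their main result, Theorem 3.8, concerns the frequentist coverage of the $(1-\alpha)$-HPD set. Up to terms of smaller order in $\alpha$, the coverage is $1-\alpha$ if the true parameter $\theta_0$ lies far above $\lambda$. If $\lambda$ is large and a stretch of parameters just above $\lambda$ is excluded, the smallest coverage is $1-3\alpha/2$.

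The constant $3/2$ first appeared for the flat prior on $[0,\infty)$. For that prior, the lower bound $(1-\alpha)/(1+\alpha)$ was obtained in normal models in \cite{RW,ZW} and for symmetric unimodal errors in \cite{MS}. Marchand, Strawderman, Bosa and Lmoudden \cite{MSBL} then showed for log-concave $g$ that the minimal coverage is $1-3\alpha/2+O(\alpha^2)$ and is attained at $2G^{-1}(1/(1+\alpha))$. They invert the endpoints of the credible interval, which are monotone in $X$. Under \eqref{eq.prior} this monotonicity can fail. The proof in \cite{DSH}, which is the only one we know of, computes the endpoints in four regimes, merges the formulas, locates the jumps, and bounds the coverage through set-valued inverses, treating the regimes in turn.

We avoid these steps. A point belongs to an HPD set exactly if the points of lower posterior density carry posterior mass at least $\alpha$. Crude bounds on this mass, valid for every $X$, give all the required inequalities except the existence of the dip. That follows from the convexity of $1-G$ on $[0,\infty)$, and the same step removes the extra error term of \cite{DSH}.

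Several ingredients are borrowed. The membership criterion goes back to Box and Tiao \cite{BT}. Describing the HPD set by a radius and bounding this radius from below is the method of \cite[Lemma 1 and Theorem 1]{MS}. From \cite{DSH} we take the split according to the sign of $X-\theta_0$, and the observation that the gap $[-\lambda,\lambda]$ is negligible at a distance of two radii. The point at which we exhibit the dip is a small modification of those used in \cite{MSBL,DSH}.

Section \ref{sec.hpd} states the membership criterion. Section \ref{sec.coverage} states the theorem and compares it with the original. After a brief discussion in Section \ref{sec.disc}, the proofs are collected in Section \ref{sec.proofs}. They use no result from the papers cited above.

\section{An implicit expression for the HPD credible set}
\label{sec.hpd}

As in \cite{DSH}, the density $g$ is assumed throughout to be positive, continuous, symmetric about zero and strictly decreasing on $[0,\infty)$. Write
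\[
	Q(y):=1-G(y)=G(-y),\qquad \kappa:=\frac{1-w}{w},\qquad K:=1+\kappa g(0).
\]
For $x\in\mathbb{R}$ and $r\geq 0$, define the continuous functions
\[
	N(x,r):=\mathbb{P}\big(|\eps|>r,\ |x+\eps|>\lambda\big),
	\qquad
	D(x):=\kappa g(x)+N(x,0).
\]
Given $X=x$, the posterior has an atom of mass $\kappa g(x)/D(x)$ at zero and density $g(\theta-x)/D(x)$ on $\{|\theta|>\lambda\}$. This density decreases with $|\theta-x|$, and its integral over $\{|\theta-x|>r\}$ is $N(x,r)/D(x)$.

If $N(x,0)\leq\alpha D(x)$, the atom has mass at least $1-\alpha$ and $\HPD(x)=\{0\}$. Let $\mathcal{T}_\alpha$ be the set of all other $x$. For $x\in\mathcal{T}_\alpha$, the set $\HPD(x)$ consists of the atom, if there is one, and the level set
\begin{equation}
	\big\{\theta:|\theta|\geq\lambda,\ |\theta-x|\leq\rho(x)\big\},
	\qquad\text{where } N\big(x,\rho(x)\big)=\alpha D(x).
	\label{eq.level}
\end{equation}
The radius $\rho(x)$ exists and is unique, because $N(x,\cdot)$ is constant up to $(\lambda-|x|)\vee 0$ and then decreases strictly to zero. We denote the largest point of \eqref{eq.level} by $\Ua(x)$ and put
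\[
	\Ua^{-1}(\theta_0):=\{x\in\mathcal{T}_\alpha:\Ua(x)=\theta_0\}.
\]

\begin{lem}\label{lem.crit}
	Let $\theta_0>\lambda$, $x\neq\theta_0$ and $r=|x-\theta_0|$.
	\begin{itemize}
		\item[(i)] We have $\theta_0\in\HPD(x)$ if and only if $N(x,r)\geq\alpha D(x)$. We have $x\in\Ua^{-1}(\theta_0)$ if and only if $x<\theta_0$ and $N(x,r)=\alpha D(x)$.
		\item[(ii)] The two sides of this criterion satisfy
		\begin{gather}
			Q(r)\vee\big(2Q(r)-Q(x-\lambda)\big)\leq N(x,r)\leq 2Q(r),\label{eq.N}\\
			1-Q(x-\lambda)\leq D(x)\leq 1+\kappa g(x)\leq K.\label{eq.D}
		\end{gather}
	\end{itemize}
\end{lem}

In \cite[Theorem 2.4]{DSH}, the upper endpoint $\Ua$ is written in closed form. We do not need that form, but it can be read off from \eqref{eq.level}. By symmetry take $x\geq 0$, and let $x+r\geq\lambda$. Then $N(x,r)$ equals
\[
	2Q(r)-\mathbb{P}(|x+\eps|\leq\lambda),\qquad Q(r)+Q(x+\lambda),\qquad\text{or}\qquad 2Q(r),
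\]
according as $x-r$ lies to the right of, in, or to the left of $[-\lambda,\lambda]$. Equating these expressions to $\alpha D(x)$ gives the radii $R_1,R_2,R_3$ of regimes I, II, III in \cite{DSH}.

\section{Coverage}
\label{sec.coverage}

Let $C(\theta_0):=\mathbb{P}_{\theta_0}(\theta_0\in\HPD(X))$. This is an even function, and as in \cite{DSH} we take $\theta_0>\lambda$ from now on. The tail condition of \cite{DSH} reads as follows after the substitution $t=Q(y)$.

\begin{assump}\label{ass}
	There are constants $c_*$ and $\gamma\in(0,1]$ such that
	\[
		Q\big(\tfrac32 y\big)<c_*Q(y)^{1+\gamma}\quad\text{for all }y\in\mathbb{R},
		\qquad
		g(y)\leq c_*Q(y)^{\gamma}\quad\text{for all }y\geq 0.
	\]
\end{assump}

All constants in $O(\cdot)$ depend only on $c_*$, $\gamma$ and $w$. In particular, they do not depend on $\lambda$ or $\theta_0$. For $K\alpha<1/2$, set
\[
	b:=Q^{-1}(K\alpha)>0,\qquad
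	\delta:=Q\big(\tfrac32 b\big)+\kappa\alpha g(b)+K\alpha^2.
\]
Assumption \ref{ass} is used only to conclude that $K\leq 1+\kappa c_*$ and
\begin{equation}
	\delta\leq\big(c_*K^{1+\gamma}+\kappa c_*K^{\gamma}+K\big)\alpha^{1+\gamma}=O(\alpha^{1+\gamma}).
	\label{eq.delta}
\end{equation}

Given $\theta_0$, we call an observation $x$ a \emph{miss} if $\theta_0\notin\HPD(x)$. The next lemma relates misses to the size of $Q(|x-\theta_0|)$.

\begin{lem}\label{lem.miss}
	Let $K\alpha<1/2$, $\theta_0>\lambda$, $x\neq\theta_0$ and $r=|x-\theta_0|$.
	\begin{itemize}
		\item[(a)] If $N(x,r)\leq\alpha D(x)$, then $r\geq b$. In particular, every miss has $r\geq b$, and $\theta_0\geq b+\sup\Ua^{-1}(\theta_0)$.
		\item[(b)] If $x\geq b$ is a miss, then $Q(r)\leq\alpha+\delta$.
		\item[(c)] If $x\geq\lambda+\frac32 b$ is a miss, then $Q(r)\leq(\alpha+\delta)/2$.
		\item[(d)] If $x\geq\lambda+b$ and $Q(r)<(\alpha-\delta)/2$, then $x$ is a miss.
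	\end{itemize}
\end{lem}

\begin{thm}\label{thm.main}
	Let Assumption \ref{ass} hold and let $\alpha\in(0,1)$.
	\begin{itemize}
		\item[(i)] If $\sup\Ua^{-1}(\theta_0)\geq\lambda+\frac32G^{-1}(1-\alpha/2)$, then
		\[
			C(\theta_0)=1-\alpha+O(\alpha^{1+\gamma}).
		\]
		\item[(ii)] If $G(-\lambda)\leq\alpha$, then
		\[
			C_{\min}:=\inf_{\theta_0>\lambda:\ \sup\Ua^{-1}(\theta_0)\geq\lambda}C(\theta_0)
			=1-\frac32\alpha+O(\alpha^{1+\gamma}).
		\]
	\end{itemize}
\end{thm}

The statement differs from \cite[Theorem 3.8]{DSH} in two ways. First, it has fewer hypotheses. Both parts of the original require $\lambda\geq t_\alpha$, where $\mathcal{T}_\alpha=\{|x|>t_\alpha\}$. Part (i) there also requires $\alpha\leq(4c_*)^{-1/\gamma}\wedge\frac12$ and $G(-2\lambda)\leq c_*\alpha^{1+\gamma}$.

Second, the right-hand side of (ii) in \cite{DSH} has the additional summand $e_\alpha:=\alpha G(\frac12G^{-1}(\alpha))$. In the proof given there (see Proposition 3.7(iii)), this summand enters only the upper bound, so the result established is
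\[
	1-\tfrac32\alpha-O(\alpha^{1+\gamma})\leq C_{\min}\leq 1-\tfrac32\alpha+O(\alpha^{1+\gamma})+e_\alpha.
\]
Theorem \ref{thm.main} implies both inequalities and shows that $e_\alpha$ can be deleted. If $e_\alpha=O(\alpha^{1+\gamma})$, as for Laplace errors, the two formulas are equivalent. Otherwise $e_\alpha$ must be read as an error bound, since it is not a true term of the expansion. For example, normal errors satisfy $\log Q(y)\sim\log g(y)\sim-y^2/2$ as $y\to\infty$. Hence Assumption \ref{ass} holds for every $\gamma<1$, whereas $e_\alpha=\alpha^{5/4+o(1)}$. In this case our remainder is strictly smaller whenever $\gamma>1/4$.

\section{Discussion}
\label{sec.disc}

The proof shows where the constant $3/2$ comes from. If $X$ lies far from the gap, the excluded posterior mass $\alpha$ is shared by two tails, so misses on that side of $\theta_0$ have probability about $\alpha/2$. If the lower end of the level set falls into the gap, the upper tail carries nearly all the excluded mass, and the probability is about $\alpha$. At $\theta_0=\lambda+2G^{-1}(1-\alpha)$, the first case governs the misses above $\theta_0$ and the second those below.

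The argument is also non-asymptotic. Without Assumption \ref{ass}, it shows that the remainders in (i) and (ii) lie in $[-\delta,3\delta]$ and $[-\frac32\delta,\frac{11}{2}\delta]$, respectively, whenever $K\alpha<1/4$ and $5\delta<\alpha$. We have not treated the parameters just above $\lambda$, which the theorem excludes. For these, see Propositions 3.6 and 3.7 of \cite{DSH}.

\section{Proofs}
\label{sec.proofs}

\subsection{Proofs for Section \ref{sec.hpd}}

\begin{proof}[Proof of Lemma \ref{lem.crit}]
	{\it (i):} Since $r>(\lambda-|x|)\vee0$, the function $N(x,\cdot)$ is strictly decreasing near $r$. If $x\notin\mathcal{T}_\alpha$, then $N(x,r)<N(x,0)\leq\alpha D(x)$, and both sides of each equivalence are false. If $x\in\mathcal{T}_\alpha$, then $N(x,r)-\alpha D(x)$ has the sign of $\rho(x)-r$. As $\theta_0>\lambda$, the point $\theta_0$ belongs to \eqref{eq.level} exactly if $r\leq\rho(x)$, and it is the largest point exactly if $\theta_0=x+\rho(x)$.

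	{\it (ii):} The event $\{|\eps|>r\}$ has probability $2Q(r)$, and $\{|x+\eps|\leq\lambda\}$ has probability at most $Q(x-\lambda)$. Moreover, $\eps>r$ implies $x+\eps>\theta_0>\lambda$. These facts and $g(x)\leq g(0)$ give \eqref{eq.N} and \eqref{eq.D}.
\end{proof}

\subsection{Proofs for Section \ref{sec.coverage}}

\begin{proof}[Proof of Lemma \ref{lem.miss}]
	Insert \eqref{eq.N} and \eqref{eq.D} into Lemma \ref{lem.crit}(i). Under the respective hypotheses,
	\begin{align*}
		&\text{(a)} && Q(r)\leq N(x,r)\leq K\alpha=Q(b),\\
		&\text{(b)} && Q(r)\leq N(x,r)\leq\alpha+\kappa\alpha g(b)\leq\alpha+\delta,\\
		&\text{(c)} && 2Q(r)\leq N(x,r)+Q(x-\lambda)\leq\alpha+\kappa\alpha g(b)+Q(\tfrac32b)\leq\alpha+\delta,\\
		&\text{(d)} && N(x,r)\leq2Q(r)<\alpha-K\alpha^2=\alpha\big(1-Q(b)\big)\leq\alpha D(x).\qedhere
	\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
	The infimum in (ii) is over a non-empty set: every large $x$ lies in $\mathcal{T}_\alpha$, and $\theta_0=\Ua(x)$ qualifies. Coverages lie in $[0,1]$, so both claims are trivial for $\alpha$ bounded away from zero. By \eqref{eq.delta}, we may therefore assume $K\alpha<1/4$ and $5\delta<\alpha$. Put $q:=Q^{-1}(\alpha)$ and $z:=Q^{-1}(\alpha/2)$. Then
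	\[
		0<b\leq q<z,\qquad Q(2q)\leq\delta,\qquad Q(\tfrac32z)\leq\delta.
	\]
	We write $r=|x-\theta_0|$, ignore the null event $X=\theta_0$, and refer to the parts of Lemma \ref{lem.miss} as (a)--(d). All probabilities are computed from one fact. For $0\leq s\leq t\leq\frac12$, the set $\{x:s<Q(r)<t\}$ has $\mathbb{P}_{\theta_0}$-probability $t-s$ on each side of $\theta_0$.

	\medskip
	{\it (i):} By (a), $\theta_0\geq\lambda+b+\frac32z$. If $r\leq z$, then $x\geq\lambda+\frac32b$ and (c) applies. If $r>z$, then $Q(r)<\alpha/2$. Thus every miss has $Q(r)\leq(\alpha+\delta)/2$.

	Conversely, let $\delta<Q(r)<(\alpha-\delta)/2$. Then $r<\frac32z$, so $x\geq\lambda+b$, and $x$ is a miss by (d). Hence
	\[
		\alpha-3\delta\leq1-C(\theta_0)\leq\alpha+\delta.
	\]

	\medskip
	{\it (ii), lower bound:} The hypothesis says that $\lambda\geq q$. By (a), every $\theta_0$ in the infimum satisfies $\theta_0\geq\lambda+b$. A miss $x>\theta_0$ has $x\geq\lambda+2b$ by (a), and so $Q(r)\leq(\alpha+\delta)/2$ by (c). A miss $x<\theta_0$ has $Q(r)\leq\alpha+\delta$. Indeed, this is clear if $r>q$, and otherwise $x\geq\lambda+b-q\geq b$ and (b) applies. Hence
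	\[
		1-C(\theta_0)\leq\tfrac32(\alpha+\delta).
	\]

	\medskip
	{\it (ii), upper bound:} Take $\theta_0=\lambda+2q$, and consider $x=\theta_0-r$ with $q\leq r\leq2q$. Since $x-r\leq\lambda$, the conditions $\eps<-r$ and $|x+\eps|>\lambda$ force $x+\eps<-\lambda$. As $x+\lambda\geq2\lambda\geq2q$, we obtain
	\[
		N(x,r)\leq Q(r)+Q(x+\lambda)\leq Q(r)+\delta.
	\]
	The function $Q$ is convex on $[0,\infty)$, because $g$ decreases there. Therefore
	\[
		f(r):=Q(r)+2\alpha Q(2q-r)
	\]
	is convex on $[q,2q]$. Its values at the endpoints are $\alpha+2\alpha^2$ and $Q(2q)+\alpha$, so $f\leq\alpha+2\delta$ on the whole interval. By \eqref{eq.D}, $D(x)\geq1-Q(2q-r)$, and it follows that
	\begin{equation}
		2\big(N(x,r)-\alpha D(x)\big)\leq Q(r)+f(r)+2\delta-2\alpha\leq Q(r)-\alpha+4\delta.
		\label{eq.dip}
	\end{equation}
	Any $x<\theta_0$ with $\delta<Q(r)<\alpha-4\delta$ has $q<r<2q$, and is a miss by \eqref{eq.dip}. Any $x>\theta_0$ with $Q(r)<(\alpha-\delta)/2$ is a miss by (d). Hence
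	\[
		1-C(\theta_0)\geq(\alpha-5\delta)+\tfrac12(\alpha-\delta)=\tfrac32\alpha-\tfrac{11}{2}\delta.
	\]

	It remains to check that this $\theta_0$ takes part in the infimum. The continuous function $r\mapsto N(\theta_0-r,r)-\alpha D(\theta_0-r)$ is positive on $(0,b)$ by (a). It is negative at $r=2q$ by \eqref{eq.dip} and $5\delta<\alpha$. So it vanishes at some $r\in(0,2q)$, and by Lemma \ref{lem.crit}(i) the point $\theta_0-r>\lambda$ lies in $\Ua^{-1}(\theta_0)$.

	Both parts of the theorem now follow from \eqref{eq.delta}.
\end{proof}

\end{document}
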